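\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Sy}{\mathbb S}
\newcommand{\dd}{\mathrm d}
\newcommand{\cT}{\mathcal T}
\newcommand{\cM}{\mathcal M}
\newcommand{\cV}{\mathcal V}
\newcommand{\sZ}{\mathscr Z}
\newcommand{\sw}{\mathsf w}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

\title{Linear-Quadratic Zero-Sum Stochastic Differential Games with Controlled Diffusion and Different Observations:\\ When Can the State Be Masked?}
\author{Claude}
\date{Autonomous unpublished manuscript}

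\begin{document}
\maketitle

\begin{abstract}
We study linear-quadratic (LQ, for short) zero-sum stochastic differential games in which the diffusion depends on the state and on both controls, each player has a separate noisy observation, and neither sees the other's control. The sensor matrices and the multiplicative noise coefficients are constant, and the Riccati equation of the complete-information game is assumed solvable with the usual sign conditions. We introduce a finite-dimensional geometric obstruction, called a mask, and prove a dichotomy. If a player faces no mask, then even against a fully informed opponent she secures the complete-information value, up to $\varepsilon(1+|a|^2)$ plus an $\varepsilon$-dependent multiple of the additive noise intensity, where $a$ is the initial state. If she faces a mask, her loss is infinite in some game with the same sensor, the same state-dependent noise and the same opposing diffusion control. For $n$ states, $m<n$ outputs and $k\geq1$ opposing controls, generic coefficients with one Brownian motion admit no mask exactly when $m\geq 2k+1$. With at least $n(n+k)$ Brownian motions, they admit none when $m\geq k+3$ and admit one when $m\leq k+1$. A duopoly with hidden risky investments illustrates the results.
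\end{abstract}

\section{Introduction}\label{Sec:Int}

Under complete information, LQ zero-sum stochastic differential games are well understood, even when both players act on the diffusion. Yu \cite{Y15} and Sun and Yong \cite{SY14} obtained feedback saddle points from a Riccati equation. In the terminology of \cite{TYZ20,Y15}, a feedback law is explicit if it uses the opponent's current control, and implicit otherwise.

Yu and Yue \cite{YY25} carried these laws over to partial observation. Their model has additive noise and one common observation, and their filter is driven by the controls of both players. They leave open the case of different observation equations. The multiplicative noise of \cite{Y15} is also outside their method, because it destroys the Gaussian structure of the filter.

The present paper considers these two features together. Player 1 maximizes and Player 2 minimizes
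\begin{equation}\label{J}
J(u)=\frac12\E\Big\{\langle Gx(T)+2g,x(T)\rangle+\int_0^T\big[\langle Qx+2q,x\rangle+\langle Ru+2Sx+2\rho,u\rangle\big]\dd t\Big\},
\end{equation}
where $u=(u_1^\top,u_2^\top)^\top$, subject to the state equation
\begin{equation}\label{Sys}
\dd x=[Ax+Bu+b]\,\dd t+\sum_{j=1}^d\big[C_jx+D_{1j}u_1+D_{2j}u_2+\sigma_j\big]\dd W_j,\qquad x(0)=a.
\end{equation}
Player $i$ sees only the process
\begin{equation}\label{Obs}
\dd y_i=H_ix\,\dd t+K_i\,\dd W,\qquad y_i(0)=0.
\end{equation}
We ask for which sensors the Riccati equation of complete information still governs this game.

Three lines of earlier work bear on the question. The first keeps the noise additive. It includes games with different observations \cite{BO81,GSS26,HXY23,W69} and recent work on partially observed $H_2/H_\infty$ control \cite{XYM26}. The second allows multiplicative noise and restricts the controller to be linear \cite{DK92,GGLS22,HP98}. Estimation and control are then tied together by coupled matrix equations or inequalities.

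The third line comes from filtering. The quadratic variation of an output carries information about hidden states, as exploited by Picard \cite{P93} and by Crisan et al.\ \cite{CKX09}. Van Handel \cite{vH09} characterized the stationary Markov signals whose filters become exact as the sensor noise vanishes. We owe to this line the idea of reading the state from the volatility. In all of it, the law of the signal is known.

In a game the volatility is partly chosen by the opponent. He can switch his control faster than the sensor resolves, concentrate it on short intervals, or use it to imitate the volatility of a false state. We show that all such ways of hiding the state are governed by one geometric object. A \emph{mask} is a manifold of pairs of distinct states with equal outputs, along which two copies of the controlled diffusion can be coupled (Definition \ref{Def:mask}). It is analogous to an unidentifiable attack on a deterministic system \cite{PDB13}, and to symmetrizability of an arbitrarily varying channel \cite{CN88}.

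Our results are as follows. Throughout, $C_j$, $D_{ij}$ and $H_i$ are constant.
\begin{itemize}
\item Suppose that the Riccati equation is solvable with the usual sign conditions. A player who faces no mask has a finite guarantee at every noise level, and it agrees with the complete-information value to leading order in the initial state (Theorem \ref{Thm:game}). If neither player faces a mask and the additive noises vanish, the game has exactly that value (Corollary \ref{Cor:saddle}). No genericity is assumed, and the number of Brownian motions is arbitrary.

\item The condition is necessary for this conclusion to hold in all games with the given sensor, state-dependent noise and opposing diffusion control. A mask produces a game in which the loss is infinite at every positive level of sensor noise (Theorem \ref{Thm:converse}).

\item With one Brownian motion, masks are detected by linear algebra. Generically, $2k+1$ outputs defeat $k$ opposing controls, and $2k$ do not unless they measure the whole state (Theorem \ref{Thm:one}). With at least $n(n+k)$ Brownian motions, generically $k+3$ outputs suffice, while for $k\geq1$ and $k+1<n$, $k+1$ outputs do not (Theorem \ref{Thm:many}). These thresholds do not grow with the dimension $n$ of the state.
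\end{itemize}

The main step is the construction of one Lipschitz estimator that works against every drift and every diffusion control (Theorem \ref{Thm:est}). It comes from a minimax argument and uses no filtering equation. The argument is not constructive and gives no rate.

Section \ref{Sec:Spa} collects notation and the cited results. Section \ref{Sec:For} formulates the game and defines masks. Section \ref{Sec:Est} constructs the estimator, and Section \ref{Sec:Sad} proves the dichotomy. Section \ref{Sec:Count} counts the outputs needed. Section \ref{Sec:Duo} treats a duopoly, and Section \ref{Sec:Con} concludes.

\section{Spaces and preliminaries}\label{Sec:Spa}

We write $\Sy^n$ for the symmetric $n\times n$ matrices and $\Sy^n_+$ for the positive semi-definite ones. The notation $M(\cdot)\gg0$ means uniformly positive definite. The process $W$ is a $d$-dimensional Brownian motion for a filtration $\mathbb F$ satisfying the usual conditions. The space $L^2_{\mathbb F}$ consists of the progressively measurable processes with $\|u\|^2:=\E\int|u|^2\dd t<\infty$. Spaces of continuous paths carry the norm $\|\cdot\|_\infty$. The letter $c$ denotes a constant that may change from line to line.

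We use the following known facts.

\medskip
\noindent\textbf{(F1) Stable convergence} \cite{HL15}. Measurable maps $\xi_r:(0,\ell)\to\R^n$ converge stably to a probability kernel $(\nu_t)$ if $\int_E\phi(\xi_r(t))\dd t\to\int_E\int\phi\,\dd\nu_t\,\dd t$ for every Borel set $E$ and every bounded continuous $\phi$. The convergence then extends to bounded measurable integrands $\phi(t,\xi)$ that are continuous in $\xi$. A sequence with tight laws has a stably convergent subsequence.

\medskip
\noindent\textbf{(F2) Semi-algebraic sets} \cite{BCR98}. Projections of semi-algebraic sets are semi-algebraic and admit semi-algebraic sections. Every semi-algebraic set is a finite union of smooth semi-algebraic submanifolds, and these have semi-algebraic tangent bundles. In such a manifold, a semi-algebraic subset of full dimension has an interior point, and a semi-algebraic map is smooth on a dense open set.

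\medskip
\noindent\textbf{(F3) Minimax} \cite{F53}. Let $F(\Xi,\mu)$ be convex in $\Xi$ on a convex set, and continuous and affine in $\mu$ on a compact convex set. Then $\inf_\Xi\max_\mu F=\max_\mu\inf_\Xi F$.

\medskip
\noindent\textbf{(F4) Relaxed controls} \cite{ENJ87,L17}. Let $U$ be compact, and let a drift $\beta(x,u)$ and a diffusion coefficient $\varsigma(x,u)$ be continuous, and Lipschitz in $x$ uniformly in $u\in U$. Let $X$ be a continuous semimartingale on $[0,T]$ starting from a fixed point. Suppose that its drift is $\int\beta(X,u)\mathsf m_t(\dd u)$ and its covariation density is $\int\varsigma\varsigma^\top(X,u)\mathsf m_t(\dd u)$, for progressively measurable probabilities $\mathsf m_t$ on $U$. Then the law of $X$ lies in the weakly closed convex hull of the state laws produced by $U$-valued controls adapted to the driving Brownian motion.

\section{Problem formulation}\label{Sec:For}

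In \eqref{J}--\eqref{Obs}, let $x$, $u_i$ and $y_i$ take values in $\R^n$, $\R^{k_i}$ and $\R^{m_i}$. The matrices $C_j$, $D_{ij}$ and $H_i$ are constant. All other coefficients are deterministic, measurable and bounded, and $G,Q,R$ are symmetric. We write $B=(B_1,B_2)$. The matrices $K_i$ need not be invertible. The additive noise intensity faced by Player $i$ is
\[
N_i:=\int_0^T\big(|\sigma|^2+|K_i|^2\big)\dd t,\qquad |\sigma|^2:=\sum_j|\sigma_j|^2 .
\]

\begin{definition}\label{Def:law}
An \emph{observation feedback law} for Player $i$ is a Borel map $\pi_i:[0,T]\times C([0,T];\R^{m_i})\to\R^{k_i}$ with two properties. First, $|\pi_i(t,y)|\leq c(1+\|y\|_\infty)$. Second, there is a finite partition of $[0,T]$ such that, on each of its intervals, $\pi_i(t,y)$ depends on $y$ only through its path up to the left endpoint.
\end{definition}

Solving \eqref{Sys}--\eqref{Obs} interval by interval shows that a law generates a unique square-integrable play against any opposing law, and against any opposing control in $L^2_{\mathbb F}$. So the circular dependency between control and observation discussed in \cite{YY25} does not arise. The guarantees of the players are
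\[
\overline V(a):=\inf_{\pi_2}\sup_{u_1\in L^2_{\mathbb F}}J,\qquad
\underline V(a):=\sup_{\pi_1}\inf_{u_2\in L^2_{\mathbb F}}J .
\]
Here the opponent may know the state, the noise and the player's current control. In particular,
\begin{equation}\label{sandwich}
\underline V(a)\leq\sup_{\pi_1}\inf_{\pi_2}J\leq\inf_{\pi_2}\sup_{\pi_1}J\leq\overline V(a).
\end{equation}

A \emph{triple} $(C,D,H)$ consists of matrices $C_j\in\R^{n\times n}$ and $D_j\in\R^{n\times k}$ for $1\leq j\leq d$, and $H\in\R^{m\times n}$. Player 2 faces the triple $(C,(D_{1j}),H_2)$, and Player 1 faces $(C,(D_{2j}),H_1)$. For a triple, put
\[
\cT(Z):=\sum_{j=1}^d(C_j,D_j)\,Z\,(C_j,D_j)^\top,\qquad
\sZ(x):=\{Z\in\Sy^{n+k}_+ : Z_{11}=xx^\top\},
\]
where $Z_{11}$ is the upper left $n\times n$ block. By taking a Schur complement, the elements of $\sZ(x)$ are exactly the matrices
\begin{equation}\label{Zform}
Z=\begin{pmatrix}xx^\top&xv^\top\\ vx^\top&vv^\top+\Gamma\end{pmatrix},\qquad v\in\R^k,\quad\Gamma\in\Sy^k_+ .
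\end{equation}
Thus $\cT(Z)$ is the diffusion matrix at $x$ when the opponent's control oscillates rapidly with mean $v$ and covariance $\Gamma$.

\begin{definition}\label{Def:mask}
A \emph{mask} of $(C,D,H)$ is a non-empty smooth submanifold $\cM$, possibly of dimension zero, of
\[
\cM_0:=\{(x,x')\in\R^{2n}: Hx=Hx',\ x\neq x'\},
\]
which carries smooth matrix functions $Z$, $Z'$ and $\Sigma$ such that, at every $(x,x')\in\cM$,
\begin{equation}\label{mask}
Z\in\sZ(x),\quad Z'\in\sZ(x'),\quad
\Sigma=\begin{pmatrix}\cT(Z)&*\\ *&\cT(Z')\end{pmatrix}\in\Sy^{2n}_+,\quad
\im\Sigma\subset T_{(x,x')}\cM .
\end{equation}
\end{definition}

Masks do not involve the drift or the objective functional. They are unchanged if we add controls that do not enter the diffusion, or Brownian motions with $C_j=0$ and $D_j=0$. We identify triples that differ only in this way. For additive noise, as in \cite{YY25}, we have $\cT=0$, so a mask exists whenever $H$ is not injective.

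For a smooth semi-algebraic submanifold $\cM\subset\cM_0$, let $\cM^\sharp$ be the set of its points at which \eqref{mask} has a solution. By (F2), $\cM^\sharp$ is semi-algebraic, and
\begin{equation}\label{sharp}
\text{if }\dim\cM^\sharp=\dim\cM,\text{ then some open subset of $\cM$ is a mask.}
\end{equation}

\begin{remark}\label{Rem:test}
This gives a finite test. Split $\cM_0$ into smooth semi-algebraic pieces. If \eqref{sharp} applies to one of them, there is a mask. Otherwise repeat with the union of the sets $\cM^\sharp$, which has smaller dimension. By Baire's theorem, any mask has a non-empty open subset inside one piece $\cM$, and that subset lies in $\cM^\sharp$. So there is no mask exactly when the procedure reaches the empty set, and at most $2n+1$ rounds are needed.
\end{remark}

\noindent\textbf{Problem (M)} Find all triples for which, in every game, the player who faces the triple can secure the complete-information value up to the effect of the additive noises.

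\section{Estimation against an unknown volatility}\label{Sec:Est}

Fix a triple and a window length $\ell\in(0,1]$. A \emph{signal} is a pair of processes on $[0,\ell]$, on any filtered probability space, of the form
\begin{equation}\label{signal}
\dd x=f\,\dd t+\sum_j[C_jx+D_jv+\sigma_j]\,\dd W_j,\qquad
y=\eta_x+e,\qquad \eta_x(t):=\int_0^tHx(s)\,\dd s .
\end{equation}
Here $\E|x(0)|^2<\infty$, the processes $f,v,\sigma_j\in L^2_{\mathbb F}$ are arbitrary, and $e$ is continuous with $\E\|e\|_\infty^2<\infty$. We wish to estimate the average $\bar x:=\ell^{-1}\int_0^\ell x\,\dd t$ from $y$.

\subsection{A deterministic uniqueness lemma}

For a path $x\in L^2(0,\ell;\R^n)$, extended by zero, put $\Delta_hx(t):=h^{-1/2}[x(t+h)-x(t)]$.

\begin{definition}
The path $x$ is \emph{regular along} a sequence $h_r\downarrow0$ if $\Delta_{h_r}x$ converges stably to the Gaussian kernel $\mathcal N(0,\cT(Z(t)))$, for some measurable $Z(t)\in\sZ(x(t))$.
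\end{definition}

The paths that are regular along a given sequence form a cone containing the zero path.

\begin{lemma}\label{Lem:unique}
Suppose that there is no mask. If $x$ and $x'$ are regular along the same sequence and $Hx=Hx'$ a.e., then $x=x'$ a.e.
\end{lemma}

\begin{proof}
Put $z=(x,x')$. The sequence $\Delta_{h_r}z$ is tight. After passing to a subsequence, it converges stably to a kernel $\nu_t$ with marginals $\mathcal N(0,\cT(Z(t)))$ and $\mathcal N(0,\cT(Z'(t)))$. Let $\Sigma(t)$ be the second moment matrix of $\nu_t$.

Suppose that $x\neq x'$ on a set of positive measure. Among the semi-algebraic sets $\cM\subset\cM_0$ for which $E:=\{t:z(t)\in\cM\}$ has positive measure, choose one of least dimension. By (F2), we may take it to be a smooth submanifold.

As $h\to0$, the measure of $\{t\in E:t+h\notin E\}$ tends to zero, and $z(\cdot+h)\to z$ in measure. For $z_0\in\cM$, the distance from $z_1-z_0$ to $T_{z_0}\cM$ is $o(|z_1-z_0|)$ as $z_1\to z_0$ in $\cM$. Together with tightness, this gives
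\[
\operatorname{dist}\big(\Delta_{h_r}z(t),\,T_{z(t)}\cM\big)\to0\quad\text{in measure on }E .
\]
By (F1), $\nu_t$ is carried by $T_{z(t)}\cM$ for a.e.\ $t\in E$. Hence $(Z(t),Z'(t),\Sigma(t))$ solves \eqref{mask}, and $z(t)\in\cM^\sharp$. By minimality, $\dim\cM^\sharp=\dim\cM$. Then \eqref{sharp} yields a mask, a contradiction.
\end{proof}

\subsection{A compact set of laws}

We next show that regularity survives weak limits of normalized signals. The local Gaussian behaviour of a single It\^o semimartingale is classical \cite{JP12}. What we need is an inequality that is uniform in the signal and in its amplitude.

Let $\mathbb X$ be the closed subset of $L^2(0,\ell;\R^n\times\Sy^{n+k}\times\R)$ formed by the paths $(x,\Pi,\lambda)$ for which $\Pi$ and $\lambda$ are non-decreasing and
\[
|x|\leq\lambda\leq1,\qquad0\leq\Pi\leq I,\qquad\Pi_{11}(t)=\int_0^txx^\top\dd s .
\]
For $\theta\in\R^n$ and $h\leq t\leq\ell-h$, define
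\begin{gather*}
\alpha_h^\pm(t):=\pm h^{-1}\cT\big(\Pi(t\pm h)-\Pi(t)\big),\qquad
O_h(t):=\min\{1,|\alpha_h^+-\alpha_h^-|\},\\
U_h(t,\theta):=\lambda^2\Big[\exp\Big(\frac{\mathrm i\langle\theta,\Delta_hx\rangle}{\lambda}\Big)-\exp\Big(-\frac{\langle\alpha_h^-\theta,\theta\rangle}{2\lambda^2}\Big)\Big],
\end{gather*}
with $U_h=0$ where $\lambda=0$.

Given a constant $c_0$, let $\mathfrak M$ be the set of probabilities $\mu$ on $\mathbb X$ such that
\begin{align}
\int\!\!\int_0^{\ell-h}|\Delta_hx|^2\,\dd t\,\dd\mu&\leq c_0,\label{MA}\\
\int\Big|\int_{\mathcal I}U_h(t,\theta)\,\dd t\Big|\,\dd\mu&\leq c_0(1+|\theta|^2)\Big[\sqrt h+\int\!\!\int_{\mathcal I}O_h\,\dd t\,\dd\mu\Big]\label{MB}
\end{align}
for all $h\in(0,\ell)$, all $\theta$, and all intervals $\mathcal I\subset[h,\ell-h]$.

For a signal with $\sigma=0$ and a number $\iota>0$, put
\[
\Pi(t):=\int_0^t\binom xv\binom xv^{\!\top}\dd s,\qquad
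\Lambda(t)^2:=\iota+\sup_{s\leq t}|x(s)|^2+\int_0^t(|f|^2+|v|^2)\,\dd s,
\]
and $\Lambda_*:=\Lambda(\ell)$. Its \emph{weighted law} is the probability $\mu$ on $\mathbb X$ defined by
\begin{equation}\label{weighted}
\int\phi\,\dd\mu:=\frac1{\E\Lambda_*^2}\,\E\Big[\Lambda_*^2\,\phi\Big(\frac x{\Lambda_*},\frac\Pi{\Lambda_*^2},\frac\Lambda{\Lambda_*}\Big)\Big].
\end{equation}

\begin{lemma}\label{Lem:in}
There is a constant $c_0$, depending only on $(C,D)$, for which $\mathfrak M$ contains every weighted law.
\end{lemma}

\begin{proof}
The It\^o isometry gives
\[
\E|x(t+h)-x(t)|^2\leq c\,\E\int_t^{t+h}(|f|^2+|x|^2+|v|^2)\,\dd s .
\]
Integrating in $t$ proves \eqref{MA}.

For \eqref{MB}, let $M$ be the martingale part of $x$, so that $\langle M\rangle=\cT(\Pi)$. In this proof, $\alpha_h^\pm$ and $\Delta_hx$ refer to the signal itself, while $U_h$ and $O_h$ are evaluated at the normalized path in \eqref{weighted}. Fix $t\in\mathcal I$ and put
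\[
L(s):=\frac{\langle\theta,M(s)-M(t)\rangle}{\Lambda(t)\sqrt h}\quad(s\geq t),\qquad
\beta_t^\pm:=\frac{\langle\alpha_h^\pm(t)\theta,\theta\rangle}{\Lambda(t)^2}.
\]
Then $\beta_t^-$ is $\mathcal F_t$-measurable, and $\langle L\rangle(t+h)=\beta_t^+$. Let $\tau$ be the minimum of $t+h$ and the first time at which $\langle L\rangle$ exceeds $\beta_t^-+1$. Define
\[
Y_t:=\exp\big(\mathrm iL(\tau)+\tfrac12\langle L\rangle(\tau)-\tfrac12\beta_t^-\big).
\]
This is the terminal value of an exponential martingale bounded by $e^{1/2}$. Hence $\E[Y_t|\mathcal F_t]=e^{-\beta_t^-/2}$. If $|\beta_t^+-\beta_t^-|\leq1$, then $\tau=t+h$. In all cases, therefore,
\[
\big|Y_t-e^{\mathrm iL(t+h)}\big|\leq3\min\{1,|\beta_t^+-\beta_t^-|\}.
\]
Put $\zeta_t:=\Lambda(t)^2\big(Y_t-e^{-\beta_t^-/2}\big)$. Taking the drift of $x$ into account, we get
\[
\big|\Lambda_*^2U_h(t,\theta)-\zeta_t\big|\leq3(1+|\theta|^2)\Lambda_*^2\,O_h(t)+\frac{|\theta|\Lambda_*}{\sqrt h}\int_t^{t+h}|f|\,\dd s .
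\]
The integral of the last term over $\mathcal I$ is at most $|\theta|\sqrt h\,\Lambda_*^2$.

It remains to bound $\E|\int_{\mathcal I}\zeta_t\,\dd t|$. For fixed $s\in[0,h)$, the variables $\zeta_t$ with $t\in\mathcal I\cap(s+h\mathbb Z)$ are martingale differences. There are at most $1/h$ of them, and $|\zeta_t|\leq3\Lambda_*^2$. Davis' inequality \cite{D70} gives
\[
\E\Big|\sum\zeta_t\Big|\leq c\,\E\Big(\sum|\zeta_t|^2\Big)^{1/2}\leq ch^{-1/2}\,\E\Lambda_*^2 .
\]
Integrating over $s\in[0,h)$ yields $\E|\int_{\mathcal I}\zeta_t\,\dd t|\leq c\sqrt h\,\E\Lambda_*^2$. This proves \eqref{MB}.
\end{proof}

From now on $c_0$ is the constant of Lemma \ref{Lem:in}.

\begin{lemma}\label{Lem:reg}
The set $\mathfrak M$ is convex and weakly compact. For each $\mu\in\mathfrak M$, there is a sequence $h_r\downarrow0$ along which $x$ is regular $\mu$-almost surely.
\end{lemma}

\begin{proof}
For fixed $h$, $\theta$ and $\mathcal I$, the functions integrated against $\mu$ in \eqref{MA} and \eqref{MB} are bounded and continuous on $\mathbb X$. So $\mathfrak M$ is convex and closed. By Helly's theorem, $(\Pi,\lambda)$ ranges over a compact set. By \eqref{MA}, the mean square of the fractional Sobolev norm $\|x\|_{H^{1/4}}$ is bounded on $\mathfrak M$. Since $H^{1/4}$ embeds compactly in $L^2$, the set $\mathfrak M$ is tight, and hence compact.

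For every path in $\mathbb X$, the monotone function $\Pi$ is differentiable a.e., and $\dot\Pi(t)\in\sZ(x(t))$. Thus $\alpha_h^\pm\to\cT(\dot\Pi)$ and $O_h\to0$ a.e. For fixed $\mu\in\mathfrak M$, the right side of \eqref{MB} therefore tends to zero as $h\to0$.

Integrate \eqref{MB} against a Gaussian measure in $\theta$, and extract a diagonal sequence $h_r$. For $\mu$-a.e.\ path and a.e.\ $\theta$, we then have $\int_{\mathcal I}U_{h_r}\dd t\to0$ for all compact intervals $\mathcal I\subset(0,\ell)$ with rational endpoints. Since $|U_h|\leq2$, this is weak-$*$ convergence in $L^\infty$. Consequently, for every Borel set $E\subset\{\lambda>0\}$ and a.e.\ $\theta$,
\[
\int_Ee^{\mathrm i\langle\theta,\Delta_{h_r}x\rangle/\lambda}\,\dd t\longrightarrow\int_Ee^{-\langle\cT(\dot\Pi)\theta,\theta\rangle/(2\lambda^2)}\,\dd t .
\]
Convergence for a.e.\ $\theta$ suffices in L\'evy's continuity theorem when the limit is the transform of a measure of the same mass. So $\Delta_{h_r}x/\lambda$ converges stably to $\mathcal N(0,\cT(\dot\Pi)/\lambda^2)$ on $\{\lambda>0\}$. By (F1), we may multiply by $\lambda$. The set $\{\lambda=0\}$ is an interval on which $x=0$, and there we take $Z=0$.
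\end{proof}

\subsection{The estimator}

\begin{theorem}\label{Thm:est}
Suppose that $(C,D,H)$ has no mask. For every $\ell\in(0,1]$ and $\varepsilon>0$, there are a Lipschitz, positively homogeneous map $\Xi:C([0,\ell];\R^m)\to\R^n$ and a constant $c_{\ell,\varepsilon}$ such that every signal \eqref{signal} satisfies
\begin{equation}\label{est}
\E|\Xi(y)-\bar x|^2\leq\varepsilon\,\E\Big[|x(0)|^2+\int_0^\ell(|f|^2+|v|^2)\dd t\Big]
+c_{\ell,\varepsilon}\,\E\Big[\|e\|_\infty^2+\int_0^\ell|\sigma|^2\dd t\Big].
\end{equation}
\end{theorem}

\begin{proof}
For Lipschitz, positively homogeneous $\Xi$ and $\mu\in\mathfrak M$, put $F(\Xi,\mu):=\int|\Xi(\eta_x)-\bar x|^2\dd\mu$. The proof has three steps.

(i) \emph{For each $\mu$, $\inf_\Xi F(\Xi,\mu)=0$.}
By Lemma \ref{Lem:reg}, $\mu$ is carried by a $\sigma$-compact set on which $x$ is regular along one fixed sequence. Apply Lemma \ref{Lem:unique} to the cone of regular paths. It shows that, on this set, $\eta_x=0$ implies $x=0$, and that otherwise
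\[
\frac{\bar x}{\|\eta_x\|_\infty}=\chi\Big(\frac{\eta_x}{\|\eta_x\|_\infty}\Big)
\]
for a well-defined function $\chi$. The graph of $\chi$ is $\sigma$-compact, so $\chi$ is Borel.

Let $\tilde\mu$ be the image of $\|\eta_x\|_\infty^2\,\mu$ on the unit sphere of $C([0,\ell];\R^m)$. Since $|\bar x|\leq1$, we have $\chi\in L^2(\tilde\mu)$. Approximate $\chi$ in this space by a bounded Lipschitz function $\chi_0$, and put $\Xi(\eta):=\|\eta\|_\infty\,\chi_0(\eta/\|\eta\|_\infty)$ with $\Xi(0)=0$. Then $\Xi$ is Lipschitz, and $F(\Xi,\mu)=\int|\chi_0-\chi|^2\dd\tilde\mu$ is as small as we please.

(ii) \emph{The case $\sigma=0$, $e=0$.}
The function $F$ is convex in $\Xi$, and continuous and affine in $\mu$. By (F3) and Step (i), for each $\varepsilon'>0$ a single $\Xi$ satisfies $F(\Xi,\mu)\leq\varepsilon'$ on all of $\mathfrak M$. Take for $\mu$ the weighted law of the signal. By homogeneity and the standard estimate for \eqref{signal},
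\[
\E|\Xi(\eta_x)-\bar x|^2\leq\varepsilon'\,\E\Lambda_*^2\leq\varepsilon'\iota+c\varepsilon'\,\E\Big[|x(0)|^2+\int_0^\ell(|f|^2+|v|^2)\dd t\Big].
\]
Let $\iota\to0$ and take $\varepsilon'=\varepsilon/c$.

(iii) \emph{The general case.}
Let $x^0$ solve \eqref{signal} with $\sigma=0$ and the same $x(0)$, $f$ and $v$. Then $\E\|x-x^0\|_\infty^2\leq c\,\E\int|\sigma|^2\dd t$. Apply Step (ii) to $x^0$ and use the Lipschitz property of $\Xi$. After renaming $\varepsilon$, this gives \eqref{est}.
\end{proof}

\section{Completion of squares and saddle points}\label{Sec:Sad}

Put $\mathbf D_j:=(D_{1j},D_{2j})$. The Riccati equation of the complete-information game \cite{SY14,Y15} is
\begin{equation}\label{Ric}
-\dot P=PA+A^\top P+\sum_jC_j^\top PC_j+Q-\Theta^\top\widehat R^{-1}\Theta,\qquad P(T)=G,
\end{equation}
where $\widehat R:=R+\sum_j\mathbf D_j^\top P\mathbf D_j$ and $\Theta:=B^\top P+\sum_j\mathbf D_j^\top PC_j+S$.

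\medskip
\noindent\textbf{Assumption (H)} Equation \eqref{Ric} has a symmetric solution on $[0,T]$ for which $\widehat R^{-1}$ exists and is bounded.
\medskip

The following are the sign conditions of \cite{YY25}, with $\widehat R$ in place of $R$.

\medskip
\noindent\textbf{Condition (I)} $\widehat R_{11}\ll0$ and $\widehat R_{22}-\widehat R_{21}\widehat R_{11}^{-1}\widehat R_{12}\gg0$.

\noindent\textbf{Condition (II)} $\widehat R_{22}\gg0$ and $\widehat R_{11}-\widehat R_{12}\widehat R_{22}^{-1}\widehat R_{21}\ll0$.
\medskip

Both hold exactly when $\widehat R_{11}\ll0\ll\widehat R_{22}$. Let $p$ solve the linear equation
\[
-\dot p=A^\top p+Pb+\sum_jC_j^\top P\sigma_j+q-\Theta^\top\widehat R^{-1}\nu,\qquad p(T)=g,
\]
with $\nu:=B^\top p+\sum_j\mathbf D_j^\top P\sigma_j+\rho$. Define
\begin{gather*}
\psi(t,x)=\binom{\psi_1(t,x)}{\psi_2(t,x)}:=-\widehat R^{-1}(\Theta x+\nu),\\
V(a):=\frac12\langle P(0)a+2p(0),a\rangle+\frac12\int_0^T\Big[2\langle p,b\rangle+\sum_j\langle P\sigma_j,\sigma_j\rangle-\langle\widehat R^{-1}\nu,\nu\rangle\Big]\dd t .
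\end{gather*}
It\^o's formula for $\langle Px+2p,x\rangle$ gives, for every $u\in L^2_{\mathbb F}$,
\begin{equation}\label{CS}
J(u)=V(a)+\frac12\E\int_0^T\langle\widehat Rw,w\rangle\,\dd t,\qquad w:=u-\psi(t,x).
\end{equation}
We call $V(a)$ the complete-information value.

\subsection{A player who faces no mask}

\begin{theorem}\label{Thm:game}
Let Assumption (H) and Condition (I) hold, and suppose that the triple faced by Player 2 has no mask. For every $\varepsilon>0$, there are an observation feedback law $\pi_2$, independent of $a$ and $K_2$, and a constant $c_\varepsilon$, independent of $a$, $\sigma$ and $K_2$, such that
\begin{equation}\label{guarantee}
V(a)\leq\overline V(a)\leq\sup_{u_1\in L^2_{\mathbb F}}J(u_1,\pi_2)\leq V(a)+\varepsilon(1+|a|^2)+c_\varepsilon N_2 .
\end{equation}
The symmetric statement holds for Player 1 under Condition (II).
\end{theorem}

\begin{proof}
Against any law, Player 1 can use the explicit feedback $w_1=-\widehat R_{11}^{-1}\widehat R_{12}w_2$. It is affine in $(x,u_2)$, so it generates a control in $L^2_{\mathbb F}$. Condition (I) and \eqref{CS} give $J\geq V(a)$, which proves the first inequality. We prove the last one in three steps.

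(i) \emph{The law.} Let $\tau<1$ be such that $T/\tau$ is an integer, and put $t_l=l\tau$. Take $\Xi$ from Theorem \ref{Thm:est} with window length $\tau^2$ and accuracy $\tau$. Player 2 pauses at the start of each period in order to measure the state:
\[
u_2(t):=\begin{cases}0,&t_l\leq t<t_l+\tau^2,\\ \psi_2(t,\widehat x_l),&t_l+\tau^2\leq t<t_{l+1},\end{cases}
\qquad\widehat x_l:=\Xi\big(y_2(t_l+\cdot)-y_2(t_l)\big).
\]
This is a law in the sense of Definition \ref{Def:law}.

(ii) \emph{The estimation error.} Fix $u_1\in L^2_{\mathbb F}$, and put $\mathcal E:=1+\E\|x\|_\infty^2+\|u\|^2<\infty$. Below, $c$ does not depend on $\tau$, and neither $c$ nor $c_\tau$ depends on $u_1$, $a$, $\sigma$ or $K_2$.

During a pause, the state and the increments of $y_2$ form a signal \eqref{signal}, with $v=u_1$, $f=Ax+B_1u_1+b$ and $e=\int_{t_l}^\cdot K_2\,\dd W$. Let $\bar x_l$ be the average of $x$ over the pause. Then \eqref{est} gives
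\[
\E|\widehat x_l-\bar x_l|^2\leq c\tau\mathcal E+c_\tau N_2 .
\]
For $t\in[t_l,t_{l+1}]$, the state equation gives
\[
\E|x(t)-\bar x_l|^2\leq c\,\E\int_{t_l}^{t_{l+1}}(1+|x|^2+|u|^2+|\sigma|^2)\,\dd s .
\]
Integrating over the periods and summing, we obtain
\[
\sum_l\E\int_{t_l}^{t_{l+1}}|x-\widehat x_l|^2\,\dd t\leq c\tau\mathcal E+c_\tau N_2 .
\]

Outside the pauses, $|w_2|\leq c|x-\widehat x_l|$. During the pauses, whose total length is $T\tau$, we have $w_2=-\psi_2(t,x)$. Moreover, $\psi(t,0)$ is the sum of a bounded function independent of $\sigma$ and a function whose squared $L^2$-norm is at most $cN_2$. Hence
\begin{equation}\label{w2}
\|w_2\|^2\leq c\tau\mathcal E+c_\tau N_2 .
\end{equation}

(iii) \emph{Closing the estimate.} Substituting $u=\psi(t,x)+w$ in \eqref{Sys} gives $\mathcal E\leq c(1+|a|^2+\|w\|^2+N_2)$. For small $\tau$, \eqref{w2} therefore implies
\[
\|w_2\|^2\leq c\tau(1+|a|^2+\|w_1\|^2)+c_\tau N_2 .
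\]
Since $\widehat R_{11}\ll0$, Young's inequality gives $\langle\widehat Rw,w\rangle\leq-c^{-1}|w_1|^2+c|w_2|^2$. By \eqref{CS},
\[
J-V(a)\leq(c\tau-c^{-1})\|w_1\|^2+c\tau(1+|a|^2)+c_\tau N_2 .
\]
A small enough $\tau$ gives \eqref{guarantee}. For Player 1, replace $J$ by $-J$.
\end{proof}

\begin{corollary}\label{Cor:saddle}
Let Assumption (H) hold with $\widehat R_{11}\ll0\ll\widehat R_{22}$, and suppose that neither player faces a mask.
\begin{enumerate}
\item[(a)] The laws of Theorem \ref{Thm:game} form an approximate saddle point. No unilateral deviation, even a fully informed one, gains more than $2\varepsilon(1+|a|^2)+c_\varepsilon(N_1+N_2)$.
\item[(b)] At every noise level, the four quantities in \eqref{sandwich} are finite, and each equals $\frac12\langle P(0)a,a\rangle+o(|a|^2)$ as $|a|\to\infty$.
\item[(c)] For fixed $a$, their distances from $V(a)$ tend to zero as $N_1+N_2\to0$. If $N_1=N_2=0$, the game has the value $V(a)$.
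\end{enumerate}
\end{corollary}

\begin{proof}
Combine the two guarantees with \eqref{sandwich}. For (b) and (c), take the stated limit first and then let $\varepsilon\to0$.
\end{proof}

\begin{remark}
Part (c) also applies to observation equations of the same form as \eqref{Sys}, provided that all diffusion coefficients, including the additive ones, are constant. Take $(x,y_1,y_2,1)$ as the state, and let Player $i$ integrate the coordinates $(y_i,1)$. Then $N_1=N_2=0$. Masks must in this case be excluded for the enlarged triples.
\end{remark}

\subsection{A player who faces a mask}

Given a triple and $\gamma,\kappa>0$, consider the game with $u_1=(f,v)\in\R^{n+k}$, $u_2\in\R^n$, and
\begin{equation}\label{hide}
\begin{gathered}
\dd x=f\,\dd t+\sum_j[C_jx+D_jv]\,\dd W_j,\qquad x(0)=0,\qquad
\dd y_2=Hx\,\dd t+\kappa\,\dd\bar W,\\
J=\frac12\E\int_0^T\big(|u_2-x|^2-\gamma|u_1|^2\big)\dd t .
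\end{gathered}
\end{equation}
Here $\bar W$ is an independent $m$-dimensional Brownian motion. In this game $P=0$ solves \eqref{Ric}, both sign conditions hold, and $V=0$.

\begin{theorem}\label{Thm:converse}
If $(C,D,H)$ has a mask, there is $\gamma>0$ such that the game \eqref{hide} has $\overline V(0)=+\infty$ for every $\kappa>0$. This remains true if Player 2 may use any Borel non-anticipative function of $y_2$.
\end{theorem}

\begin{proof}
(i) \emph{Two states with one output.} After shrinking the mask $\cM$, we may assume that $\Sigma$ has constant rank. The columns of $\Sigma^{1/2}$ are then smooth vector fields tangent to $\cM$. Solve the Stratonovich equation driven by these fields from a point of $\cM$. Stop at the time $\tau>0$ which is the minimum of $T$ and the exit time from a relatively compact neighbourhood. The solution $(x,x')$ stays in $\cM$, and it has bounded drift and covariation density $\Sigma$.

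Put $X(t)=tx(t)$ and $X'(t)=tx'(t)$ for $t\leq\tau$. After $\tau$, continue both by the state equation in \eqref{hide} with zero control. Up to $\tau$, the covariation density of $X$ is $\cT(t^2Z)$, and $t^2Z\in\sZ(X)$.

A matrix \eqref{Zform} is the second moment of $(x,\tilde v)$ when $\tilde v$ is uniform on the points $v\pm\sqrt k\,\Gamma^{1/2}e_l$, $1\leq l\leq k$. Hence $X$ and $X'$ are relaxed states in the sense of (F4), with controls in a ball of some radius $c_1$. By linearity, so are $rX$ and $rX'$ for each $r>0$, with radius $c_1r$. Moreover,
\[
HX=HX'\ \text{ on }[0,\tau],\qquad c_2:=\frac14\E\int_0^\tau|X-X'|^2\dd t>0 .
\]

(ii) \emph{A two-point bound.} Fix a Borel non-anticipative law $\pi$. For a deterministic continuous path $x$, let
\[
\Phi(x):=\E\int_0^T\big|\pi(t,\eta_x+\kappa\bar W)-x(t)\big|^2\dd t .
\]
By the Cameron--Martin theorem, the law of $\eta_x+\kappa\bar W$ is continuous in $x$ for the total variation distance. Truncating the time integral at a constant therefore gives a bounded continuous function of $x$. So $\Phi$ is an increasing limit of such functions.

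The paths $rX$ and $rX'$ induce the same control up to $\tau$. Thus $\E\Phi(rX)+\E\Phi(rX')\geq2c_2r^2$, and one of the two terms is at least $c_2r^2$. By (F4), the supremum of $\E\Phi(x)$ over controls $u_1$ that are adapted to $W$ and satisfy $|u_1|\leq c_1r$ is at least $c_2r^2$. These controls are independent of $\bar W$. Consequently,
\[
\sup_{u_1}2J(u_1,\pi)\geq(c_2-\gamma c_1^2T)\,r^2 .
\]
Choose $\gamma$ with $\gamma c_1^2T<c_2$, and let $r\to\infty$.
\end{proof}

Theorems \ref{Thm:game} and \ref{Thm:converse} solve Problem (M).

\begin{corollary}\label{Cor:dich}
Fix a triple, and consider all games in which Player 2 faces it and in which Assumption (H) and Condition (I) hold. The following are equivalent:
\begin{enumerate}
\item[(a)] the triple has no mask;
\item[(b)] the conclusion of Theorem \ref{Thm:game} for Player 2 holds in every such game;
\item[(c)] $\overline V(0)<\infty$ in every such game.
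\end{enumerate}
\end{corollary}

\section{How many outputs are needed}\label{Sec:Count}

\subsection{One Brownian motion}

Let $d=1$, and write $C,D$ for $C_1,D_1$. Further Brownian motions may still enter the state additively or drive the sensors. The condition below says that the auxiliary deterministic system $(C^2,(D,CD),H)$ is not strongly observable; see \cite{TSH01} for this notion.

\begin{theorem}\label{Thm:one}
Let $d=1$.
\begin{enumerate}
\item[(a)] A mask exists if and only if there is a non-zero subspace $\cV\subset\ker H$ with
\begin{equation}\label{V}
C^2\cV\subset\cV+\im D+\im CD .
\end{equation}
\item[(b)] Let $1\leq m<n$. For all triples outside a proper algebraic subset, there is no mask if $m\geq2k+1$, and there is a mask if $m\leq2k$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $\cM$ be a mask. Call a smooth function $\phi$ \emph{shared} if $\phi(x)=\phi(x')$ on $\cM$. In that case $(\nabla\phi(x),-\nabla\phi(x'))\in\ker\Sigma$. Hence any two shared functions satisfy
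\begin{equation}\label{shared}
\langle\cT(Z)\nabla\phi_1(x),\nabla\phi_2(x)\rangle=\langle\cT(Z')\nabla\phi_1(x'),\nabla\phi_2(x')\rangle\quad\text{on }\cM .
\end{equation}
Let $\cV$ be the span of the differences $x-x'$ on $\cM$. It is a non-zero subspace of $\ker H$. Let $h$ be a row vector annihilating $\cV+\im D+\im CD$. We must show that $hC^2x$ is shared.

The function $hx$ is shared, so \eqref{shared} shows that $(hCx)^2$ is shared. Applying \eqref{shared} to these two functions gives
\[
(hCx)^2\,hC^2x=(hCx')^2\,hC^2x' .
\]
Thus $hC^2x=hC^2x'$ on the closure in $\cM$ of $\{hCx\neq0\}$. On the remaining open set, $hCx$ and $hCx'$ vanish identically, so their gradients lie in $\ker\Sigma$. Since $hCD=0$, this gives $(hC^2x)^2=(hC^2x')^2=0$ there. This proves \eqref{V}.

Conversely, assume \eqref{V}. There is a linear map $F_1$ such that $\cV':=(C+DF_1)\cV$ satisfies $C\cV'\subset\cV+\im D$. There is then a linear map $F_2$ with $(C+DF_2)\cV'\subset\cV$. Put
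\[
\cM:=\{(s+\delta,s-\delta):s\in\cV',\ \delta\in\cV\setminus\{0\}\},\qquad
v:=F_2s+F_1\delta,\qquad v':=F_2s-F_1\delta .
\]
With $\dot s:=(C+DF_1)\delta\in\cV'$ and $\dot\delta:=(C+DF_2)s\in\cV$, the vector
\[
\omega:=\big(Cx+Dv,\,-Cx'-Dv'\big)=(\dot s+\dot\delta,\,\dot s-\dot\delta)
\]
is tangent to $\cM$. So $\cM$ is a mask, with $\Sigma=\omega\omega^\top$ and $\Gamma=0$ in \eqref{Zform}. Here the two copies are driven by opposite Brownian motions.

(b) Put $E:=(D,CD)$. Generically $HE$ has rank $\min\{m,2k\}$. If $m\leq2k$, then $\ker H+\im E=\R^n$, and $\cV=\ker H$ satisfies \eqref{V}.

Let $m>2k$, and let $HE$ be injective, with pseudo-inverse $(HE)^+$. Any $\cV\subset\ker H$ satisfying \eqref{V} is invariant under $A_0:=[I-E(HE)^+H]C^2$. So there is no mask if $(A_0,H)$ is observable. This is a rank condition on rational functions of the data, and one example shows that it is generic.

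Write $\R^n=\R^k\times\R^k\times\R^{n-2k}$. Let $C$ swap the first two factors and act by $C':=\diag(1,\dots,n-2k)$ on the third. Let $D$ be the inclusion of the first factor. Let $H$ read the first $2k$ coordinates and the sum of the others, with any further rows zero. Then $A_0=\diag(0,C'^2)$, and $(A_0,H)$ is observable by the Vandermonde determinant.
\end{proof}

\subsection{Many Brownian motions}

At the other extreme, let $d\geq n(n+k)$. This allows every entry of the state matrix and of the opponent's input matrix to carry white noise, with an arbitrary joint covariance. Part (a) below counts the conditions imposed by successive derivatives, in the spirit of genericity proofs for nonlinear observability \cite{GK01}.

\begin{theorem}\label{Thm:many}
Let $d\geq n(n+k)$, and fix $H\in\R^{m\times n}$ of rank $m$, with $1\leq m<n$. For Lebesgue-almost every $(C_j,D_j)_{j\leq d}$:
\begin{enumerate}
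\item[(a)] there is no mask if $m\geq k+3$;
\item[(b)] there is a mask if $k\geq1$ and $m\leq k+1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose coordinates in which $H=(I,0)$, and put $k_*:=k(k+1)/2$.

The map $\cT$ depends linearly on $\sum_j\operatorname{vec}(C_j,D_j)\operatorname{vec}(C_j,D_j)^\top$, and this sum ranges over all positive semi-definite matrices. The rank-one maps $Z\mapsto\langle Z\beta,\beta\rangle\alpha\alpha^\top$ occur, and they span all linear maps $\Sy^{n+k}\to\Sy^n$. Hence the possible maps $\cT$ fill a set with non-empty interior. For almost all data, therefore, the entries of $\cT$ are algebraically independent over $\mathbb Q$. Let $n_\cT$ be their number.

For almost all data, the matrices $(C_j,D_j)$ also span $\R^{n\times(n+k)}$. Then $\cT(Z)$ is positive definite for every non-zero $Z\in\Sy^{n+k}_+$.

\medskip
(a) Suppose that $\cM$ is a mask. We shall find $n_\cT+n$ algebraically independent numbers in a field generated by fewer numbers.

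(i) \emph{A generic point.} Exchanging $x$ and $x'$ if necessary, we may assume that $x\neq0$ somewhere on $\cM$. There $\cT(Z)$ is invertible, so by \eqref{mask} the projection $(x,x')\mapsto x$ is a submersion. Choose a point of $\cM$ at which the entries of $\cT$ and of $x$ are together algebraically independent. In particular, $x_1=x_1'\neq0$. All functions below are evaluated at this point, after differentiation.

Write $x=(Hx,\xi)$ and $x'=(Hx,\xi')$. Put $\delta:=\xi-\xi'\neq0$ and $X:=Z-Z'$. Let $v,v'$ be the vectors in \eqref{Zform}, which are smooth near the point.

For $i\leq m$, we have $(e_i,-e_i)\in\ker\Sigma$. So $\partial_i:=\Sigma(e_i,0)=\Sigma(0,e_i)$ is a vector field on $\cM$, and
\begin{equation}\label{ode}
\partial_ix=\cT(Z)e_i,\qquad\partial_i(x-x')=\cT(X)e_i,\qquad H\cT(X)H^\top=0\quad\text{on }\cM .
\end{equation}

(ii) \emph{Independent derivatives.} The only operator of level $0$ is the identity. The operators of level $l\geq1$ are $\partial_1^{l-1}\partial_i$ for $1\leq i\leq m$. Let $\cV_l\subset\R^{n-m}$ be spanned by the vectors $\sw\delta$, for operators $\sw$ of level at most $l$, and by $\xi,\partial_1\xi,\dots,\partial_1^l\xi$. Put $\cV_{-1}=\{0\}$.

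Let $s\geq1$ be the first level at which the vectors $\sw\delta$ of that level are linearly dependent modulo $\cV_{s-1}$. There are $N:=1+(s-1)m$ operators of level less than $s$.

Form a list of matrices as follows. For $l=0,\dots,s-1$ in turn, list the matrices $\sw X$ of level $l$, followed by $\partial_1^lZ$ if $l<s-1$. We claim that each $\sw X$ in the list is linearly independent of its predecessors.

To see this, consider rows $m+1,\dots,n$ of the first column. For $\sw X$ of level $l$ they equal $\sw(x_1\delta)$, which is $x_1\,\sw\delta$ modulo $\cV_{l-1}$. For $\partial_1^{l'}Z$ they equal $\partial_1^{l'}(x_1\xi)\in\cV_{l'}$. So for all matrices listed before level $l$ they lie in $\cV_{l-1}$. The claim follows from the choice of $s$.

(iii) \emph{Generators.} Keep those matrices of the list that are independent of their predecessors, and complete them by rational matrices to a basis of $\Sy^{n+k}$. Let $\mathbb K$ be the field generated by the following numbers:
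\begin{center}
\begin{tabular}{ll}
entries of & how many\\ \hline
$x$ and $\delta$ & $n+(n-m)$\\
$\sw v$, $\sw v'$ and $\sw X_{22}$, for $\sw$ of level less than $s$ & $N(2k+k_*)$\\
$\partial_1^lZ_{22}$, for $0\leq l<s-1$ & $(s-1)k_*$\\
the values of $\cT$ on the basis & $n_\cT$
\end{tabular}
\end{center}
By \eqref{Zform}, \eqref{ode} and the Leibniz rule, each matrix in the list is a polynomial in the first three groups and in the values of $\cT$ on its predecessors. If the matrix depends linearly on its predecessors, its own value under $\cT$ is a rational function of the same data. By induction, the whole list and its image under $\cT$ have entries in $\mathbb K$. Hence so does $\cT$.

(iv) \emph{The count.} By \eqref{ode}, $H\cT(\sw X)H^\top=0$. So $Nm(m+1)/2$ generators in the last group vanish.

Next, the $m$ vectors $\sw\delta$ of level $s$ are the columns of the lower left block of $\cT(\partial_1^{s-1}X)$. By the choice of $s$, one of these columns is a linear combination of the other $m-1$ and of the $N+s$ vectors spanning $\cV_{s-1}$. Those $N+s$ vectors are determined by $x$, $\delta$ and the values of $\cT$ on matrices listed before level $s-1$. We may therefore replace the $n-m$ entries of that column by $N+s+m-1$ coefficients, without shrinking the field.

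The field still contains $n_\cT+n$ algebraically independent numbers. Comparing with the number of generators gives
\[
N\Big[\frac{m(m+1)}2-2k-k_*-1\Big]\leq(s-1)(k_*+1)+m .
\]
For $k\leq m-3$, the bracket is at least $m+2$. So the left side is at least $m+2+(s-1)m(m+2)$. Since $k_*+1\leq m(m+2)$, this is a contradiction.

\medskip
(b) Take $x=e_1+e_n$ and $x'=e_1$. The symmetric matrices with zero upper left block, upper right block $xv^\top-x'v'^\top$ and arbitrary lower right block $X_{22}$ form a space of dimension $2k+k_*$. Our assumptions give $2k+k_*\geq m(m+1)/2$. So, for almost all data, $H\cT(\cdot)H^\top$ maps this space onto $\Sy^m$.

On a relatively compact neighbourhood $\cM$ of $(x,x')$ in $\cM_0$, we can therefore choose $v$, $v'$ and $X_{22}$ smoothly so that
\[
Z=\begin{pmatrix}xx^\top&xv^\top\\vx^\top&rI+X_{22}\end{pmatrix},\qquad
Z'=\begin{pmatrix}x'x'^\top&x'v'^\top\\v'x'^\top&rI\end{pmatrix}
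\]
satisfy $H\cT(Z)H^\top=H\cT(Z')H^\top=:M$. For a large constant $r$, both matrices are positive semi-definite, and $M$ is invertible.

Let $\Sigma$ have upper right block $\cT(Z)H^\top M^{-1}H\cT(Z')$. This is the covariance of two Gaussian vectors that have the same image under $H$ and are conditionally independent given that image. Hence \eqref{mask} holds on $\cM$.
\end{proof}

\section{Application to a duopoly problem}\label{Sec:Duo}

\subsection{Formulation of the duopoly problem}

The firms in the duopoly of \cite{YY25} are barred from risky assets, which keeps the noise additive. We lift this restriction. There are $n\geq2$ cash accounts, divided between two firms, and account $i$ belongs to Firm $i$ for $i=1,2$. Account $l$ has a fixed proportional exposure $\gamma_l$ to a market risk $W_1$. In addition, Firm $i$ takes an undisclosed position $u_i$ in this risk through account $i$.

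With $C=\diag(\gamma_1,\dots,\gamma_n)$, interest rate $r$ and market price of risk $\vartheta$, the balances satisfy
\[
\dd x=(rx+b)\,\dd t+(Cx+e_1u_1+e_2u_2)(\vartheta\,\dd t+\dd W_1)+\sum_{j\geq2}\sigma_j\,\dd W_j .
\]
Firm $i$ sees only the noisy indices \eqref{Obs}. Let $X_i$ be the sum of its balances and $X_i^*$ its target. For constants $M_i\geq0$ and $R_i>0$, the objective functional is
\[
\frac12\E\Big\{M_2|X_2(T)-X_2^*|^2-M_1|X_1(T)-X_1^*|^2+\int_0^T(R_2u_2^2-R_1u_1^2)\,\dd t\Big\}.
\]
Up to a constant, it has the form \eqref{J}. Each firm's trading disturbs the indices on which its rival relies.

\subsection{Solution of the duopoly problem}

Group the accounts by firm. Then \eqref{Ric} has the solution $P=\diag(-P_1,P_2)$, where $P_i\geq0$ solves the Riccati equation of a standard stochastic LQ problem \cite[Chapter 6]{YZ99}. So Assumption (H) and both sign conditions hold for every $T$.

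\begin{proposition}
Suppose that $\gamma_1^2,\dots,\gamma_n^2$ are distinct. Firm 2 faces no mask if and only if the columns $H_2e_1$ and $H_2e_l$ are linearly independent for every $l\neq1$. If Firm 1 cannot take a position, the condition becomes $H_2e_l\neq0$ for every $l$. The symmetric statements hold for Firm 1.
\end{proposition}

\begin{proof}
Since $Ce_1=\gamma_1e_1$, condition \eqref{V} reads $C^2\cV\subset\cV+\R e_1$. Let $\cV\neq\{0\}$ satisfy it. Either $\cV=\R e_1$, or the image of $\cV$ in $\R^n/\R e_1$ is a non-zero $C^2$-invariant subspace. In the second case $\cV$ contains a vector $e_l+\alpha e_1$ with $l\neq1$. Conversely, $e_1$ and each such vector span a line that satisfies the condition. Theorem \ref{Thm:one} gives the first claim. If $D=0$, the subspaces satisfying \eqref{V} are the coordinate subspaces, and this gives the second claim.
\end{proof}

Thus one suitable index excludes masks when the rival is passive, and no single index does so when the rival trades. Two suitable indices exclude them again, however many accounts there are. When both firms have such indices, Corollary \ref{Cor:saddle} applies.

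\section{Conclusion and further work}\label{Sec:Con}

For LQ zero-sum games with constant multiplicative noise and sensor matrices, we have determined exactly which sensors preserve the complete-information Riccati theory in all games, up to the effect of additive noise. The only obstruction is a mask, and its existence can be decided in finitely many steps.

Several questions remain. The criterion is exact for the class of games sharing a triple. In one particular game a mask may be too costly to use, or the player may destroy it by probing with her own diffusion control. We have not determined the generic threshold for $1<d<n(n+k)$, nor the case $m=k+2$ of Theorem \ref{Thm:many}. Finally, our laws are only approximately optimal, and it would be useful to have an explicit estimator with a bound on $c_\varepsilon$.

\end{document}
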